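# Limits of binary discrimination methods for high dimension low sample size data with log-concave noise

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62H30; secondary 62C20, 52A23

**Keywords:** Binary discrimination; High dimensional data; Log-concave distribution; Minimax lower bound; Pitman estimator

**Abstract.** In a high dimensional Gaussian model, Bolivar-Cime and Marron showed that four standard methods recover the direction between two class means exactly when the squared distance between the means is much larger than the total variance. We determine when some method can lower this boundary for some log-concave noise common to the two classes, with fixed class sizes of at least two. Call the variance concentrated if $o(d)$ of the $d$ eigenvalues carry asymptotically all of it. If this happens along no subsequence, then for every log-concave noise every method is strongly inconsistent below the boundary in its worst direction. If the variance is concentrated, there is a log-concave noise with the given covariance for which a method that knows the noise density is consistent in all directions at distances of smaller order. The construction rests on isotropic log-concave vectors having a coordinate that is asymptotically determined by the difference between the vector and an independent copy.

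## 1. Introduction

The subject of this paper is how well the direction between two classes can be learned from High Dimension, Low Sample Size (HDLSS) data. Building on the geometric representation of Hall et al. [9], Bolivar-Cime and Marron [4] studied the normal vectors of the Mean Difference (MD), Support Vector Machine (SVM), Distance Weighted Discrimination (DWD) and Maximal Data Piling (MDP) hyperplanes. Their classes are Gaussian, with means $v_d$ and $0$, and with bounded variances whose average has a positive limit. The four normal vectors are consistent for the direction of $v_d$ when $\|v_d\|\gg d^{1/2}$, and asymptotically orthogonal to it when $\|v_d\|\ll d^{1/2}$. Naive Bayes (NB) can do worse. Bolivar-Cime and Cordova-Rodriguez [3] extended the comparison of the four methods to non-Gaussian data with a geometric representation.

These results leave open whether the boundary belongs to the methods or to the problem. For Gaussian noise a conjugate prior shows that it belongs to the problem. Lower bounds for misclassification in high dimension are given by Hall and Pham [10], Ingster et al. [11] and Rohban et al. [17]. Koltchinskii and Wahl [13] give lower bounds for log-concave location families under smoothness assumptions. A general log-concave density, however, may have infinite Fisher information and strong nonlinear dependence between its coordinates, and a method could exploit both. We find exactly which covariance matrices allow such a method to lower the order of the boundary. To our knowledge, this characterization, the lower bound and the construction behind it are new.

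Section 2 describes the model and the methods. Section 3 states the characterization, a lower bound valid for all sample sizes, and the construction. Section 4 works out some examples, and Section 5 discusses what remains open. The proofs are collected in Section 6.

## 2. Binary discrimination methods

The training data are

$$x_i=v_d+Z_i\quad(i=1,\dots,m),\qquad x_i=Z_i\quad(i=m+1,\dots,m+n),\tag{1}$$

where $v_d\ne0$. The two groups are the classes $C_+$ and $C_-$, and $X=[x_1,\dots,x_{m+n}]$. The $Z_i$ are independent copies of a centered random vector $Z\in\mathbb R^d$, called the *noise*. We assume that its density $f$ is *log-concave*, that is, $-\log f$ is convex with values in $(-\infty,\infty]$. Gaussian distributions and uniform distributions on convex bodies are examples. After a rotation the covariance matrix is

$$\Sigma_d=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2),\qquad \sigma_1\ge\dots\ge\sigma_d>0.$$

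The $\sigma_k$ may depend on $d$, and the coordinates $Z^{(k)}$ need not be independent. A centered vector with identity covariance is called *isotropic*.

### 2.1. General methods

A *method* is a measurable function $w=w(X)\in\mathbb R^d$, regarded as the normal vector of a hyperplane. It may depend on $f$. It is *invariant* if it does not change when the same vector is added to all the data. The five methods of [4] are invariant, and the MD, SVM, DWD and MDP normal vectors lie in the span of the data.

Following [4], a method is *consistent* if $\operatorname{Angle}(w,v_d)\to0$ in probability as $d\to\infty$, and *strongly inconsistent* if $\operatorname{Angle}(w,v_d)\to\pi/2$ in probability. We set $\operatorname{Angle}(0,v_d)=\pi/2$. Note that

$$\sin\operatorname{Angle}(w,v_d)\le\|w-v_d\|/\|v_d\|,\tag{2}$$

and that the angle is acute when the right side is less than one.

### 2.2. Pitman Difference

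The estimator of Pitman [16] for the mean of $C_+$ is

$$\frac{\int u\prod_{i\le m}f(x_i-u)\,du}{\int\prod_{i\le m}f(x_i-u)\,du}.$$

Its error is $Z_1-E(Z_1\mid\mathcal D_m)$, where $\mathcal D_q$ denotes the $\sigma$-field generated by $Z_2-Z_1,\dots,Z_q-Z_1$. We call the difference of the Pitman estimators of the two classes the *Pitman Difference* (PD). It is an invariant method, and it equals MD for Gaussian noise. For every $v_d$,

$$E\|w_{PD}-v_d\|^2=\sum_{k=1}^d\Big[E\operatorname{Var}(Z_1^{(k)}\mid\mathcal D_m)+E\operatorname{Var}(Z_1^{(k)}\mid\mathcal D_n)\Big].\tag{3}$$

## 3. Results for the normal vectors

Define

$$t_d=(\operatorname{tr}\Sigma_d)^{1/2},\qquad T_d=\max_{1\le k\le d}\frac{k^{3/2}\sigma_k}{d},$$

and let $k_d$ attain the maximum. Since $k\sigma_k^2\le t_d^2$, we have

$$T_d\le (k_d/d)\,t_d.\tag{4}$$

By (2), MD is consistent for any noise when $\|v_d\|\gg t_d$. In the setting of [4], $t_d$ has order $d^{1/2}$. The question is whether $t_d$ can be replaced by a quantity of smaller order.

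We say that the variance is *spread* if $\liminf T_d/t_d>0$, and *concentrated* if $T_d/t_d\to0$. Thus it is either spread or concentrated along a subsequence. The next lemma explains these names.

**Lemma 3.1.** *The variance is concentrated if and only if there are positive integers $j_d=o(d)$ with $\sum_{k>j_d}\sigma_k^2=o(t_d^2)$.*

In particular, the variance is spread under the assumptions of [4, Theorem 3.1]. Our main result is the following.

**Theorem 3.1.** *Let $m,n\ge2$ be fixed, and let the matrices $\Sigma_d$ be given.*

(a) *Suppose that the variance is spread. Take any log-concave noise with covariance $\Sigma_d$, any method, and any $r_d>0$ with $r_d/t_d\to c<\infty$. Then there are vectors $v_d$ with $\|v_d\|/r_d\to1$ for which the method is not consistent. If $c=0$, it is strongly inconsistent for these vectors.*

(b) *Suppose that the variance is concentrated. Then there are a log-concave noise with covariance $\Sigma_d$ and numbers $u_d=o(t_d)$ such that PD is consistent for all $v_d$ with $\|v_d\|\gg u_d$. If also $\sigma_1=o(t_d)$, then for the same noise MD, SVM, DWD and MDP are strongly inconsistent for all $v_d$ with $\|v_d\|\ll t_d$.*

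In (a) the vectors $v_d$ have to depend on the method, since a method could return a prescribed direction. Part (a) follows from a bound that also allows the sample sizes to grow.

**Theorem 3.2.** *There is a universal constant $K$ with the following property. Take any $d,m,n\ge1$, any log-concave noise, any method $w$ and any $r>0$. Put $\ell=\min(m,n)$ if $w$ is invariant, and $\ell=m$ otherwise. Then there is $v_d$ with $\big|\|v_d\|^2/r^2-1\big|\le k_d^{-1/3}$ such that*

$$E\sin^2\operatorname{Angle}(w,v_d)\ \ge\ \frac{1-Kk_d^{-1/3}}{(1+K\ell r/T_d)^2}.\tag{5}$$

For spread variance, $k_d\to\infty$ by (4), and $T_d$ has the order of $t_d$. Hence no log-concave noise allows a boundary of smaller order than $t_d/\ell$. For comparison, the boundary of MD has order $t_d/\min(m,n)^{1/2}$. Uniform noise attains the order $t_d/\ell$. With a method that uses the zero mean of $C_-$, it also matches the form of (5) for every $r$.

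**Proposition 3.1.** *Let the noise be uniform on $\prod_k[-\sqrt3\sigma_k,\sqrt3\sigma_k]$. The following hold for all $d,m,n$ and $v_d$.*

(a) *PD satisfies*
$$E\sin^2\operatorname{Angle}(w_{PD},v_d)\le \frac{12\,t_d^2}{\min(m,n)^2\|v_d\|^2}.$$

(b) *Let $w$ be the shortest vector such that $x_1-w,\dots,x_m-w$ lie in the support of the noise. Then*
$$E\sin^2\operatorname{Angle}(w,v_d)\le\Big(1+\frac{m\|v_d\|}{6\sqrt3\,t_d}\Big)^{-2}.$$

Part (b) of Theorem 3.1 has a different source. Two observations from a log-concave location family can determine a coordinate of the location with arbitrary accuracy, although the noise in that coordinate has variance one.

**Theorem 3.3.** *There are universal constants $C,c_0>0$ such that, for each $p\ge3$ and $q\in\{2,3\}$, some isotropic log-concave vector $Z\in\mathbb R^p$ satisfies*

$$E\operatorname{Var}(Z_1^{(1)}\mid\mathcal D_q)\le\delta_q(p),$$

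*where*

$$\delta_2(p)=C\,\frac{\log\log p}{\log p},\qquad \delta_3(p)=Ce^{-c_0\sqrt{\log p}}.$$

For $q=2$, the theorem says that $Z_1^{(1)}$ is almost a function of $Z_1-Z_2$. This cannot happen if $Z_2$ is replaced by a standard Gaussian vector. In that case the expected conditional variance is bounded below by a universal constant, by the recent solution of the Kannan–Lovász–Simonovits conjecture; see Bizeul et al. [1] and Li and Zadik [14, Section 5.5]. We do not use that result.

**Corollary 3.1.** *Let $m,n\ge2$, $q=\min(m,n,3)$ and $1\le j\le d/3$. For every $\Sigma_d$ there is a log-concave noise with covariance $\Sigma_d$, whose first $j$ coordinates are independent, such that for all $v_d$*

$$E\|w_{PD}-v_d\|^2\le2\,\delta_q(\lfloor d/j\rfloor)\,t_d^2+2\sum_{k>j}\sigma_k^2.\tag{6}$$

## 4. Examples

*Identity covariance.* Here $T_d=t_d=d^{1/2}$ and $k_d=d$. Fix $m,n$ and consider $\|v_d\|d^{-1/2}\to c\in(0,\infty)$. For Gaussian noise, the formula of [4] gives the four methods the limiting squared sine

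$$\Big(1+\frac{mn}{m+n}\,c^2\Big)^{-1}.$$

Now choose the log-concave noise and the method as favorably as possible, and the direction as unfavorably as possible. By Theorem 3.2 and Proposition 3.1(b), the expected squared sine then lies asymptotically between $(1+Kmc)^{-2}$ and $(1+mc/11)^{-2}$.

*Polynomial decay.* Let $\sigma_k^2=k^{-\gamma}$ with $0\le\gamma\le1$, so that $T_d^2=d^{1-\gamma}$ and $\sigma_1=o(t_d)$. If $\gamma<1$, then $t_d^2\sim d^{1-\gamma}/(1-\gamma)$. The variance is spread, and the boundary cannot be lowered.

If $\gamma=1$, then $t_d^2\sim\log d$ and the variance is concentrated. Fix $m,n\ge3$ and choose $j$ with $\log(d/j)\sim A(\log\log d)^2$, for a large constant $A$. The right side of (6) is then $O((\log\log d)^2)$. So for this noise, throughout the range

$$\log\log d\ll\|v_d\|\ll(\log d)^{1/2},$$

PD is consistent while MD, SVM, DWD and MDP are strongly inconsistent.

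*Gaussian noise.* Under the prior $v_d\sim N_d(0,\epsilon^2\Sigma_d)$, the posterior covariance is $\epsilon^2\Sigma_d/(1+m\epsilon^2)$. This classical calculation gives the conclusion of Theorem 3.1(a) for Gaussian noise whenever $\sigma_1=o(t_d)$. The change at $\gamma=1$ therefore does not occur in the Gaussian model.

## 5. Discussion

Under the covariance assumptions of [4], the boundary $\|v_d\|\approx d^{1/2}$ is a property of the problem for every log-concave noise. Knowing the density, including any edges or dependence, can change the limiting angle. It cannot change the order of the boundary for fixed sample sizes.

When the variance is concentrated, the many coordinates with little variance can reveal the noise in the few coordinates with large variance. They can do so although all coordinates are uncorrelated and all their means are unknown. Part (b) of Theorem 3.1 is an existence result, and PD uses the density of the noise.

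The size of the largest possible gain remains open. Suppose that $m,n\ge3$ are fixed, that $k\to\infty$ variances equal one, and that the others are negligible. Up to constants, our results place the lowest boundary between $(k/d)\,t_d$ and $\exp\{-\tfrac{c_0}2\sqrt{\log(d/k)}\}\,t_d$. We do not know whether a gain by a power of $d/k$ is possible.

## 6. Proofs of results

We write $h$ for differential entropy and $I$ for mutual information. We use their basic properties and the following known facts.

**(F1)** Marginals of log-concave densities are log-concave. A real log-concave variable with mean zero and variance one has each absolute moment bounded by a constant depending only on the order. See [6].

**(F2)** A log-concave density $f$ on $\mathbb R^d$ is bounded, and its entropy lies between $-\log\sup f$ and $d-\log\sup f$. See [2].

**(F3)** There is a universal $a\in(0,1]$ such that every log-concave vector $Y$, in any dimension, satisfies
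$$h(Y)\ge\tfrac12\log\det(2\pi e\,a\operatorname{Cov}Y).$$
This is the slicing theorem of Klartag and Lehec [12, Theorem 1.2 and Eqs. (3), (6)], which builds on a bound of Guan.

**(F4)** Call a density *$s$-regular* if it is $e^{-\|z\|^2/(2s)}$ times a log-concave function. If $\theta$ has such a density, then $\operatorname{Var}g(\theta)\le sE\|\nabla g(\theta)\|^2$ for smooth $g$. In particular, $\operatorname{Cov}\theta\le sI_d$. This is the Brascamp–Lieb inequality [5].

Translations and exponential tilts preserve $s$-regularity. Hence the Hessian of the log-Laplace transform is at most $sI_d$, and a centered $s$-regular $\theta$ satisfies

$$\log Ee^{\langle u,\theta\rangle}\le s\|u\|^2/2,\qquad u\in\mathbb R^d.\tag{7}$$

**Proof of Lemma 3.1.** Since $\sigma_k^2\le d^2T_d^2/k^3$, we have $\sum_{k>j}\sigma_k^2\le d^2T_d^2/(2j^2)$. If $T_d/t_d\to0$, take $j_d=\lceil d(T_d/t_d)^{1/2}\rceil=o(d)$. The sum is then at most $T_dt_d/2=o(t_d^2)$.

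Conversely, let $j_d$ be as in the statement. For $k\le2j_d$ we have $k^3\sigma_k^2/d^2\le(2j_d/d)^2t_d^2$. For $k>2j_d$,

$$k^3\sigma_k^2/d^2\le2(k-j_d)\sigma_k^2\le2\sum_{i>j_d}\sigma_i^2.$$

Both bounds are $o(t_d^2)$. □

The prior for the lower bound is built from the noise itself, by conditioning on a Gaussian observation as in Eldan's stochastic localization [8]. Its variance is controlled by the Shannon lower bound; see [15] for the use of that bound with log-concave sources. The information bound adapts a convexity argument of Cover and Zhang [7].

**Lemma 6.1.** *Let $k=k_d$ and $s=\sigma_k^2$. There is a centered $s$-regular vector $\theta$, independent of the noise $Z$, such that $V=E\|\theta\|^2$ satisfies*

$$V\ge\frac{aks}{8},\qquad I(\theta;Z+\epsilon\theta)\le\frac{8\epsilon dV}{aks}\quad\text{for all }\epsilon>0.\tag{8}$$

**Proof.** Let $W=Z+s^{1/2}\Gamma$, where $\Gamma$ is an independent standard Gaussian vector. Put

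$$V(u)=\operatorname{tr}\operatorname{Cov}(Z\mid W=u),\qquad \bar V=EV(W).$$

By the choice of $k$, we have $\sum_{i>k}\sigma_i^2/s\le\sum_{i>k}(k/i)^3\le k/2$. The Gaussian distribution maximizes entropy for a given covariance, so

$$I(Z;W)\le\frac12\sum_{i=1}^d\log\Big(1+\frac{\sigma_i^2}s\Big)\le\frac12\sum_{i\le k}\log\frac{2\sigma_i^2}{s}+\frac k4.$$

Let $Z^*$ consist of the first $k$ coordinates of $Z$. By the same maximum property, (F1) and (F3),

$$\frac k2\log\frac{2\pi e\bar V}{k}\ge h(Z^*\mid W)\ge h(Z^*)-I(Z;W)\ge\frac k2\log\frac{2\pi e\,as}{2\sqrt e}.$$

Thus $\bar V\ge aks/4$.

Let $\psi=-\log f$ and $\psi_0=\inf\psi$, and define

$$A(u)=d+E(\psi(Z)\mid W=u)-\psi_0.$$

Then $A(u)\ge d$, and $EA(W)\le2d$ by (F2). Comparing expectations, we find $u$ with $A(u)/(2d)\le V(u)/\bar V$.

Let $\theta$ be independent of $Z$, with density proportional to $f(z)e^{-\|z-u\|^2/(2s)}$. This is the conditional density of $Z$ given $W=u$, and it is $s$-regular. With $V=V(u)$, the choice of $u$ gives

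$$V\ge\bar V/2\ge aks/8,\qquad A(u)\le8dV/(aks).$$

Now put $Y=(Z+\epsilon\theta)/(1+\epsilon)$. Nonnegativity of relative entropy, convexity of $\psi$ and $h(Z)\ge\psi_0$ give

$$h(Y)\le E\psi(Y)\le\frac{h(Z)+\epsilon E\psi(\theta)}{1+\epsilon}\le h(Z)+\epsilon\,(E\psi(\theta)-\psi_0).$$

Consequently

$$I(\theta;Z+\epsilon\theta)=d\log(1+\epsilon)+h(Y)-h(Z)\le\epsilon A(u).$$

Centering $\theta$ changes neither this information nor the covariance of $\theta$. □

**Proof of Theorem 3.2.** Set $K=145a^{-3/2}$, $k=k_d$ and $\eta=k^{-1/3}$. We may assume $K\eta<1$, since otherwise (5) is trivial. We first treat $\ell=m$.

Take $\theta$, $s$ and $V$ from Lemma 6.1, and put

$$x=\frac{46\,mr}{a^{3/2}T_d},\qquad\lambda=\frac1{1+2x},\qquad\epsilon=\frac{\lambda r}{V^{1/2}}.$$

Fix $v_0$ with $\|v_0\|^2=(1-\lambda^2)r^2$. Let the mean in (1) be the random vector $v=v_0+\epsilon\theta$, independent of the noise. Then

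$$E\|v\|^2=r^2,\qquad \epsilon^2s\le 8\lambda^2r^2/(ak).\tag{9}$$

*The posterior variance.* The data are conditionally independent given $\theta$, and the class $C_-$ does not depend on $\theta$. Hence $I(\theta;X)\le mI(\theta;Z+\epsilon\theta)$.

By (7) and the Donsker–Varadhan inequality, a distribution with mean $\mu$ has relative entropy at least $\|\mu\|^2/(2s)$ with respect to the law of $\theta$. We apply this to the posterior and average, as in [18]. Using (8) and $T_d=k^{3/2}s^{1/2}/d$, we obtain

$$\frac{E\|E(\theta\mid X)\|^2}{V}\le\frac{2sI(\theta;X)}V\le\frac{16m\epsilon d}{ak}\le\frac{16\sqrt8\,m\lambda r}{a^{3/2}T_d}\le\lambda x.$$

Therefore $E\operatorname{tr}\operatorname{Cov}(v\mid X)\ge\lambda^2r^2(1-\lambda x)$.

*The angle.* The likelihood is log-concave in $\theta$, so the posterior is $s$-regular and $\operatorname{Cov}(v\mid X)\le\epsilon^2sI_d$. Write $S=\sin^2\operatorname{Angle}(w,v)$, and let $P$ be the orthogonal projection onto $w^\perp$. Then $\|v\|^2S=\|Pv\|^2$. Since $P$ is a function of $X$ and has rank at least $d-1$,

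$$E(\|v\|^2S)\ge E\operatorname{tr}\big(P\operatorname{Cov}(v\mid X)\big)\ge\lambda^2r^2(1-\lambda x)-\epsilon^2s.\tag{10}$$

*The length of $v$.* Let $\Delta=\big|\|v\|^2-r^2\big|$ and $B=\{\Delta>\eta r^2\}$. By (F4), $E\Delta^2\le4\epsilon^2sr^2$. On $B$ we have $\|v\|^2\le r^2+\Delta\le2\Delta^2/(\eta^2r^2)$, so

$$E(\|v\|^2\mathbf 1_B)\le8\epsilon^2s/\eta^2.$$

Outside $B$ we have $\|v\|^2\le(1+\eta)r^2$. Combining these bounds with (9) and (10) gives

$$E(S\mathbf 1_{B^c})\ge\frac{\lambda^2}{1+\eta}\Big(1-\lambda x-\frac{72\eta}a\Big).$$

Now $1-\lambda x\ge1/2$, and

$$\lambda^2(1-\lambda x)=\frac{1+x}{(1+2x)^3}\ge\frac1{(1+3x)^2}.$$

Hence

$$E(S\mathbf 1_{B^c})\ge\frac{1-145\eta/a}{(1+3x)^2}\ge\frac{1-K\eta}{(1+Kmr/T_d)^2}.$$

Some value of $v$ with $\Delta\le\eta r^2$ therefore satisfies (5).

If $w$ is invariant, subtract $v$ from all the data. The class $C_+$ becomes pure noise, and $C_-$ has mean $-v$. The same proof, with $-v=v_0+\epsilon\theta$, gives (5) with $n$ in place of $m$. □

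**Proof of Proposition 3.1.** (a) The Pitman estimator is the coordinatewise midrange. For $m$ observations its $k$th coordinate is unbiased, with variance $6\sigma_k^2/((m+1)(m+2))$. The claim follows from (2).

(b) The feasible values of $w^{(k)}$ form an interval containing $v_d^{(k)}$. The distance from $v_d^{(k)}$ to either endpoint is distributed as $\sigma_k\xi$, where

$$P(\xi>u)=\Big(1-\frac u{2\sqrt3}\Big)_+^m\le e^{-mu/(2\sqrt3)}.$$

Since $w^{(k)}$ is the point of this interval closest to zero, $|w^{(k)}-v_d^{(k)}|$ is distributed as $\min(|v_d^{(k)}|,\sigma_k\xi)$. Summing over $k$,

$$E\|w-v_d\|^2\le E\min(\|v_d\|^2,t_d^2\xi^2).$$

With $y=m\|v_d\|/(6\sqrt3\,t_d)$, it follows that

$$\frac{E\|w-v_d\|^2}{\|v_d\|^2}\le\int_0^12ue^{-3yu}\,du\le\int_0^1\frac{2u\,du}{(1+yu)^3}=\frac1{(1+y)^2}.$$

Now apply (2). □

We turn to the construction. At each step we take many independent copies of a vector and adjoin a coordinate close to the sum of the squares of their first coordinates. The idea of representing a sum over independent copies by an extra coordinate also appears in the suspension construction of [1]. Here the step is iterated, and each iteration increases the part of the newest coordinate that can be read from differences.

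Fix $q\in\{2,3\}$ and a small $\alpha>0$ such that $b=\alpha^{-3}$ is an integer. All constants, including those in $O(\cdot)$, are universal. A vector $Z$ with density $f$ and first coordinate $\zeta$ is called *admissible* if

- $E\zeta=0$, $E\zeta^2=1$ and $\operatorname{Var}(\zeta^2)\ge1$;
- the function $f(z)\exp\{\alpha(z^{(1)})^2\}$ is log-concave.

In particular, $f$ is log-concave. Taking $q$ independent copies of $Z$, we define

$$\rho(Z)=\frac{E\operatorname{Var}\big(\sum_{i\le q}\zeta_i^2\mid\mathcal D_q\big)}{q\operatorname{Var}(\zeta^2)}\in[0,1].$$

Let $\phi(\rho)=(2\rho-\rho^2)/q$. This function is increasing and 1-Lipschitz on $[0,1]$.

**Lemma 6.2.** *Let $\alpha$ be smaller than a suitable universal constant, and let $Z\in\mathbb R^p$ be admissible.*

(a) *There is a log-concave $\widetilde Z\in\mathbb R^{bp+1}$ whose first coordinate $Y$ has mean zero and variance one, and satisfies*
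$$E\operatorname{Var}(Y_1\mid\widetilde{\mathcal D}_q)\le\rho(Z)+\alpha.$$
*Here $\widetilde{\mathcal D}_q$ is generated by the differences of $q$ independent copies of $\widetilde Z$.*

(b) *There is an admissible $Z'\in\mathbb R^{bp+1}$ with $\rho(Z')\le\phi(\rho(Z))+C_1\alpha$, where $C_1$ is universal.*

**Proof.** (a) Let $Z_{[1]},\dots,Z_{[b]}$ be independent copies of $Z$, and let $\xi$ be an independent standard exponential variable. Put

$$R=\sum_{j=1}^b\zeta_{[j]}^2+\frac\xi\alpha.$$

The density of $(R,Z_{[1]},\dots,Z_{[b]})$ at $(r,z_1,\dots,z_b)$ is

$$\alpha e^{-\alpha r}\;\mathbf 1\Big\{r\ge\sum_j(z_j^{(1)})^2\Big\}\;\prod_jf(z_j)e^{\alpha(z_j^{(1)})^2}.$$

Every factor is log-concave. Let

$$\tau^2=\operatorname{Var}R=b\operatorname{Var}(\zeta^2)+\alpha^{-2}\ge b,\qquad Y=(R-ER)/\tau.$$

Then $\widetilde Z=(Y,Z_{[1]},\dots,Z_{[b]})$ is log-concave.

Take $q$ independent copies of $\widetilde Z$, indexed by $i$. Let $Q_j=\sum_i\zeta_{i[j]}^2$, and let $\widehat Q_j$ be its conditional expectation given the differences of $Z_{1[j]},\dots,Z_{q[j]}$. Write

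$$U=q^{-1/2}\sum_iY_i=G+H,$$

where

$$G=\frac1{\tau\sqrt q}\sum_j(\widehat Q_j-q),\qquad H=\frac1{\tau\sqrt q}\Big[\sum_j(Q_j-\widehat Q_j)+\frac1\alpha\sum_i(\xi_i-1)\Big].$$

The variables $G$ and $H$ are centered and uncorrelated, and $G$ is $\widetilde{\mathcal D}_q$-measurable. Moreover,

$$\beta:=EH^2=\frac{b\,\rho(Z)\operatorname{Var}(\zeta^2)+\alpha^{-2}}{\tau^2}\le\min\{1,\rho(Z)+\alpha\},\qquad EG^2=1-\beta.\tag{11}$$

Since $Y_1-q^{-1/2}U$ is also $\widetilde{\mathcal D}_q$-measurable, we get $E\operatorname{Var}(Y_1\mid\widetilde{\mathcal D}_q)\le\beta/q$. This proves (a).

(b) We first predict $\sum_iY_i^2$ from the differences. The pair $(G,H)$ is a sum of $b+1$ independent centered vectors. By (F1) and Jensen's inequality, the first $b$ of them have fourth moments $O(\tau^{-4})$. The last has fourth moment $O(\alpha^{-4}\tau^{-4})$. Cumulants add, so every fourth order joint cumulant of $(G,H)$ is

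$$O\big((b+\alpha^{-4})/b^2\big)=O(\alpha).$$

Therefore

$$EG^2H^2=\beta(1-\beta)+O(\alpha),\qquad EGH^3=O(\alpha),\qquad EH^4=3\beta^2+O(\alpha).$$

The same argument gives $EY^4=3+O(\alpha)$.

We have $\sum_iY_i^2=\sum_i(Y_i-\bar Y)^2+U^2$. The variable

$$F=\sum_i(Y_i-\bar Y)^2+G^2+\beta$$

is a Borel function of the differences of the $\widetilde Z_i$, and

$$E\Big(\sum_iY_i^2-F\Big)^2=E(2GH+H^2-\beta)^2=4\beta-2\beta^2+O(\alpha).\tag{12}$$

It remains to restore admissibility. Multiply the density of $\widetilde Z$ by

$$\omega(y)=e^{-2\alpha y^2}/Ee^{-2\alpha Y^2},$$

and write $E'$ for expectation under the new law. Jensen's inequality gives $1-2\alpha y^2\le\omega(y)\le e^{2\alpha}$. By (F1), the first four moments of $Y$ therefore change by $O(\alpha)$. In particular, its new mean is $\mu=O(\alpha)$ and its new variance is $\nu^2=1+O(\alpha)$.

Let $\zeta'=(Y-\mu)/\nu$ and $Z'=(\zeta',Z_{[1]},\dots,Z_{[b]})$, under the new law. Then

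$$\operatorname{Var}'(\zeta'^2)=2+O(\alpha).\tag{13}$$

The density of $Z'$ is a log-concave function times $\exp\{-2\alpha(\mu+\nu z^{(1)})^2\}$. For small $\alpha$ we have $2\nu^2\ge1$ and $\operatorname{Var}'(\zeta'^2)\ge1$, so $Z'$ is admissible.

The new joint law of the $q$ copies has density at most $e^{2q\alpha}$ with respect to the old one. Keeping the same function $F$, we obtain from (12)

$$E'\Big(\sum_iY_i^2-F\Big)^2\le4\beta-2\beta^2+O(\alpha).$$

Under the new law, the variable

$$\nu^2\sum_i\zeta_i'^2-\sum_iY_i^2=q\mu^2-2\mu\sum_iY_i$$

has $L^2$ norm $O(\alpha)$. Thus $F/\nu^2$, which is a function of the differences of the $Z'_i$, predicts $\sum_i\zeta_i'^2$ with mean squared error at most $4\beta-2\beta^2+O(\alpha)$. By (13) and (11),

$$\rho(Z')\le\phi(\beta)+O(\alpha)\le\phi(\rho(Z))+O(\alpha).\qquad\square$$

**Proof of Theorem 3.3.** A standard normal variable is admissible for $\alpha\le1/2$, and it has $\rho=1/q$. Starting from it, apply Lemma 6.2(b) $L$ times and then Lemma 6.2(a) once. The result is a log-concave vector of dimension

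$$1+b+\dots+b^{L+1}\le2b^{L+1}.$$

Let $\rho_0=1/q$ and $\rho_{j+1}=\phi(\rho_j)$. Because $\phi$ is increasing and 1-Lipschitz, the errors of the successive steps at most add. The first coordinate $Y$ of the final vector therefore satisfies

$$E\operatorname{Var}(Y_1\mid\widetilde{\mathcal D}_q)\le\rho_L+(C_1L+1)\alpha.\tag{14}$$

*Case $q=2$.* Here $\rho_{j+1}=\rho_j(1-\rho_j/2)$. Hence $1/\rho_{j+1}\ge1/\rho_j+1/2$ and $\rho_L\le2/L$. Take $\alpha=L^{-2}$. Then (14) is $O(1/L)$, and the logarithm of the dimension is $O(L\log L)$. For large $p$ we can thus choose $L$ of order $\log p/\log\log p$ with dimension at most $p$.

*Case $q=3$.* Here $\rho_L\le(2/3)^L$. Take $\alpha=2^{-L}$. Then (14) is $O((2/3)^L)$, and the logarithm of the dimension is $O(L^2)$. For large $p$ we can choose $L$ of order $(\log p)^{1/2}$.

In both cases, center the vector and orthonormalize its coordinates in $L^2$, beginning with $Y$. This invertible affine map makes the vector isotropic. It preserves log-concavity, the first coordinate and the $\sigma$-field of the differences. Finally, append independent standard normal coordinates to reach dimension $p$. The finitely many remaining values of $p$ are covered by increasing $C$. □

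**Proof of Corollary 3.1.** Put $p=\lfloor d/j\rfloor$ and take $j$ independent copies of the vector in Theorem 3.3. Place their first coordinates in positions $1,\dots,j$. Fill the other positions with their remaining coordinates and with $d-jp$ independent standard normal variables. Multiplying by $\Sigma_d^{1/2}$ gives a log-concave noise with covariance $\Sigma_d$.

Expected conditional variances can only decrease when the $\sigma$-field grows. Hence each of the two terms in the $k$th summand of (3) is at most $\delta_q(p)\sigma_k^2$ for $k\le j$, and at most $\sigma_k^2$ for $k>j$. This gives (6). □

**Proof of Theorem 3.1.** (a) Let $\kappa=\liminf T_d/t_d>0$. By (4), $k_d\to\infty$. Theorem 3.2 with $r=r_d$ gives vectors $v_d$ with $\|v_d\|/r_d\to1$ and

$$\liminf_{d\to\infty}E\sin^2\operatorname{Angle}(w,v_d)\ge(1+Kmc/\kappa)^{-2}.$$

The right side is positive, which excludes consistency. If $c=0$ it equals one, and the angle tends to $\pi/2$ in probability.

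(b) Take $j=j_d$ from Lemma 3.1 and, for large $d$, the noise of Corollary 3.1. Let $u_d^2$ be the right side of (6). Since $d/j_d\to\infty$, we have $u_d=o(t_d)$. By (2), PD is consistent whenever $\|v_d\|\gg u_d$.

Suppose now that $\sigma_1=o(t_d)$ and $\|v_d\|=o(t_d)$. The sum $\sum_{k\le j}(Z^{(k)})^2$ has mean $(1-o(1))t_d^2$. By independence and (F1), its variance is $O(\sigma_1^2t_d^2)=o(t_d^4)$. The remaining part of $\|Z\|^2$ has mean $o(t_d^2)$. Also

$$E\langle Z_1,Z_2\rangle^2=\operatorname{tr}\Sigma_d^2\le\sigma_1^2t_d^2=o(t_d^4).$$

It follows that $X^\top X/t_d^2\to I_{m+n}$ in probability.

Let $e=v_d/\|v_d\|$. For each $i$ we have $E\langle x_i,e\rangle^2\le\|v_d\|^2+\sigma_1^2=o(t_d^2)$. Every nonzero $w$ in the span of the data satisfies

$$|\cos\operatorname{Angle}(w,v_d)|\le\frac{\|X^\top e\|}{\lambda_{\min}(X^\top X)^{1/2}},$$

and the right side tends to zero in probability. This applies to the MD, SVM, DWD and MDP normal vectors. □

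## References

[1] P. Bizeul, B. Klartag, J. Lehec, Presenting a proof of the Kannan–Lovász–Simonovits conjecture, 2026, arXiv:2610.05474.

[2] S. Bobkov, M. Madiman, The entropy per coordinate of a random vector is highly constrained under convexity conditions, IEEE Trans. Inform. Theory 57 (2011) 4940–4954.

[3] A. Bolivar-Cime, L.M. Cordova-Rodriguez, Binary discrimination methods for high-dimensional data with a geometric representation, Comm. Statist. Theory Methods 47 (2018) 2720–2740.

[4] A. Bolivar-Cime, J.S. Marron, Comparison of binary discrimination methods for high dimension low sample size data, J. Multivariate Anal. 115 (2013) 108–121.

[5] H.J. Brascamp, E.H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, J. Funct. Anal. 22 (1976) 366–389.

[6] S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou, Geometry of Isotropic Convex Bodies, American Mathematical Society, Providence, 2014.

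[7] T.M. Cover, Z. Zhang, On the maximum entropy of the sum of two dependent random variables, IEEE Trans. Inform. Theory 40 (1994) 1244–1246.

[8] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. 23 (2013) 532–569.

[9] P. Hall, J.S. Marron, A. Neeman, Geometric representation of high dimension, low sample size data, J. R. Stat. Soc. Ser. B 67 (2005) 427–444.

[10] P. Hall, T. Pham, Optimal properties of centroid-based classifiers for very high-dimensional data, Ann. Statist. 38 (2010) 1071–1093.

[11] Yu.I. Ingster, C. Pouet, A.B. Tsybakov, Sparse classification boundaries, 2009, arXiv:0903.4807.

[12] B. Klartag, J. Lehec, Affirmative resolution of Bourgain's slicing problem using Guan's bound, Geom. Funct. Anal. 35 (2025); arXiv:2412.15044.

[13] V. Koltchinskii, M. Wahl, Functional estimation in log-concave location families, 2021, arXiv:2108.00263.

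[14] S. Li, I. Zadik, Functional inequalities from the fundamental limits of Bayesian estimation, 2026, arXiv:2611.05831.

[15] A. Marsiglietti, V. Kostina, A lower bound on the differential entropy of log-concave random vectors with applications, Entropy 20 (2018) 185.

[16] E.J.G. Pitman, The estimation of the location and scale parameters of a continuous population of any given form, Biometrika 30 (1939) 391–421.

[17] M.H. Rohban, P. Ishwar, B. Orten, W.C. Karl, V. Saligrama, An impossibility result for high dimensional supervised learning, 2013, arXiv:1301.6915.

[18] D. Russo, J. Zou, Controlling bias in adaptive data analysis using information theory, in: Proceedings of the 19th International Conference on Artificial Intelligence and Statistics, 2016, pp. 1232–1240.
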